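\documentclass{article}
\usepackage[hmargin=1.2in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CM}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Mat\'ern Pre-Bases with Exterior Centers:\\ Spectral Accuracy at Non-Integer Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mat\'ern kernels of smoothness $\nu$ centered in a domain $\Omega\subset\R^d$ are known to saturate: with centers at spacing $h$, the $L^2$ error does not improve beyond order $h^{2s}$, where $s=\nu+d/2$. The gradient-free method of Peixoto, Csillag, da Costa and Saporito uses a pre-basis whose centers also fill a region outside $\Omega$. We ask what these exterior centers contribute, and find that the answer depends on whether $s$ is an integer. If it is, no placement of the centers removes saturation. If it is not, centers scattered in any fixed exterior cube approximate every Sobolev class at the optimal rate, and analytic functions at an exponential rate. Even a collar of width $h^\theta$, $\theta<1/2$, removes saturation. We also determine, up to constants, the error attainable under a bound on the coefficients. As an application, we replace the abstract hypothesis in the convergence theorem of the gradient-free method by a sharp Sobolev condition on the minimizer.
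\end{abstract}

\section{Introduction}

Functional Gradient-Free Descent (FGFD) \cite{source} minimizes a risk over a Hilbert space using directional derivatives and a \emph{pre-basis} $b_1,b_2,\ldots$, that is, a linearly independent sequence with dense span. Each step draws a random dimension $K$ and moves within the span of $b_1,\ldots,b_K$. The rate of convergence is proved under the assumption that a minimizer $u^\star$ satisfies
\begin{equation}\label{eq:source}
\sum_{i=1}^\infty\frac{\langle u^\star,e_i\rangle^2}{t_i}<\infty,\qquad t_i=\mathbb P[K\ge i],
\end{equation}
where $e_1,e_2,\ldots$ is the orthonormalized pre-basis. Some law of $K$ always makes \eqref{eq:source} true \cite[Proposition~2]{source}, but that law is built from the unknown $u^\star$. To choose one in advance, we need to know how fast the pre-basis approximates.

For a Sobolev space on a domain $\Omega$, the pre-basis of \cite{source} consists of Mat\'ern kernels with centers in a larger set $\Xi$. In the experiments, $\Xi$ is between two and twenty times as wide as the domain, so most centers lie outside $\Omega$. The proof that the span is dense discards all of them. This paper asks \emph{what the exterior centers contribute to the approximation power of the pre-basis}.

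\subsection{A motivating example: the exponential kernel}

Take the roughest of the usual Mat\'ern kernels, $e^{-|x|}$. Away from the origin,
\[
(1-\Delta)^2e^{-|x|}=0\quad\text{in }\R^3,
\qquad\qquad
(1-\Delta)^2e^{-|x|}=-\frac{1+|x|}{|x|^3}\,e^{-|x|}\quad\text{in }\R^2.
\]
In $\R^3$, every combination of exterior translates therefore solves a fixed PDE in $\Omega$. Such combinations cannot approximate even the constant function $1$.

In $\R^2$ there is no such obstruction, and much more than density turns out to hold. Translates of $e^{-|x|}$ with centers at spacing $h$ in any fixed square outside $\overline\Omega$ approximate as well as polynomials of degree proportional to $1/h$. The $L^2(\Omega)$ error is $O(h^r)$ for targets with $r$ derivatives, for every $r$, and $O(e^{-c/h})$ for analytic targets. With centers inside $\Omega$, the same kernel saturates at $h^3$.

\subsection{Background: saturation and nonlocality}

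The Mat\'ern kernel is a multiple of the fundamental solution of $(1-\Delta)^s$, where $s=\nu+d/2$. Three lines of work bear on our question.

\begin{enumerate}[label=(\roman*)]
\item \emph{Rates up to order $2s$.} Interpolation at quasi-uniform centers has $L^2$ error $O(h^r)$ for targets of smoothness $d/2<r\le s$ \cite{nww}. The order can be doubled to $2s$ on a smaller class \cite{schaback}; see \cite{ksw} for intermediate orders and \cite{devoreron} for centers scattered in $\R^d$. Saturation theorems show that this is the limit \cite{sw,wenzel}. In particular, Wenzel \cite[Theorem~1]{wenzel} proves that only the zero function is approximated at an order above $2s$ along all quasi-uniform sequences of centers in the domain, by any method whose coefficients depend continuously on the centers.

\item \emph{Exponential rates for analytic kernels.} These go back to Madych and Nelson \cite{mn}, and exterior centers have been used with Gaussians in \cite{ahp}. These results do not cover kernels of finite smoothness.

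\item \emph{Density by nonlocality.} Non-integer powers of $1-\Delta$ are anti-local \cite{segal,murata}, and by duality exterior translates then have dense span. The analogous property of the fractional Laplacian was established in \cite{dsv,gsu}. R\"uland and Salo \cite{rs1,rs2} showed that accuracy $\varepsilon$ is reached there with exterior data of size $\exp(C\varepsilon^{-\mu})$ for some $\mu$, and that exponential growth is necessary. These results use a continuum of sources and give no rate in the number of centers.
\end{enumerate}

We show that the barrier in (i) disappears when exterior centers are allowed, if and only if $s\notin\N$. For the closed-form kernels $\nu=\frac12,\frac32,\ldots$, this means if and only if $d$ is even. The main step approximates each polynomial of degree $m$, with error $O(e^{-m})$, by derivatives of order $O(m)$ of a single exterior kernel. An inequality from \cite{mn} then replaces those derivatives by scattered translates. The general idea of emulating polynomials by derivatives with respect to a parameter is familiar from neural networks \cite{mhaskar}.

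\paragraph{Notation} Throughout, $d\ge2$, $\Omega\subset\R^d$ is a bounded Lipschitz domain, $\nu>0$, $s=\nu+d/2$, and $\ell$ is an integer with $0\le\ell\le s$. The norm of the Sobolev space $\HH^r=\HH^r(\Omega)$ is $\|\cdot\|_r$. Distances between functions are measured in $\HH^\ell$. We use the extension and interpolation properties of these spaces freely \cite{mclean}. A dilation normalizes the bandwidth, so we take the kernel to be
\[
\Phi(x)=2^{\nu+1}|x|^\nu K_\nu(|x|),\qquad\text{and we put}\qquad A=(1-\Delta)^s.
\]
For finite $X\subset\R^d$, let $V(X)$ be the space of sums $\sum_{y\in X}a_y\Phi(\cdot-y)$ with real $a_y$. Let $V_B(X)$ consist of the sums with $\sum|a_y|\le B$. We call $X$ \emph{$h$-dense} in $S$ if every point of $S$ lies within distance $h$ of $X$. The polynomials of total degree at most $m$ form the space $\Pi_m$. Positive constants $c,C$ may change from line to line. They depend on the fixed sets and exponents, but not on $X,h,n,m,B$ or, unless indicated, the target.

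\section{Approximation from exterior centers}

Our main result compares exterior kernels with polynomials. It needs no separation of the centers and no centers in $\Omega$.

\begin{theorem}\label{thm:main}
Let $s\notin\N$, and let $U$ be a closed cube disjoint from $\overline\Omega$. If $X$ is $h$-dense in $U$ and $1\le m\le c/h$, then for every $p\in\Pi_m$ there is $v\in V_B(X\cap U)$ with
\[
\|p-v\|_\ell\le Ce^{-m}\|p\|_\ell,\qquad B=e^{Cm}\|p\|_0.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

To turn this into rates we recall three classical facts. First, if $r>\ell$ and $u\in\HH^r$, there are $p_m\in\Pi_m$ with
\begin{equation}\label{eq:jackson}
\|u-p_m\|_\sigma\le Cm^{\sigma-r}\|u\|_r\quad(0\le\sigma\le r),
\qquad
\sum_{m\ge1}m^{2(r-\ell)-1}\|u-p_m\|_\ell^2\le C\|u\|_r^2.
\end{equation}
To see this, extend $u$ with compact support in a cube $(-R,R)^d$, substitute $x_i=R\cos\vartheta_i$, truncate the cosine series and use Parseval's identity.

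Second, a function holomorphic near a polynomially convex compact set in $\mathbb C^d$ is uniformly approximated there by polynomials at a geometric rate \cite{siciak}. The set $\overline\Omega\subset\R^d$ has arbitrarily small polynomially convex compact neighborhoods. So, by Cauchy's estimates, a function $u$ that is real-analytic near $\overline\Omega$ satisfies $\dist(u,\Pi_m)\le C_ue^{-c_um}$.

Third, by the known widths of Sobolev balls \cite{et}, every subspace $V\subset\HH^\ell$ of dimension at most $n$ satisfies
\begin{equation}\label{eq:width}
\sup_{\|u\|_r\le1}\dist(u,V)\ge c\,n^{-(r-\ell)/d}.
\end{equation}

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, for every $r>\ell$ and $u\in\HH^r$,
\[
\dist(u,V(X))\le Ch^{r-\ell}\|u\|_r.
\]
If $u$ is real-analytic near $\overline\Omega$, then $\dist(u,V(X))\le C_ue^{-c_u/h}$.
\end{corollary}
\begin{proof}
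We may assume $h$ is small. Approximate $u$ by a polynomial of degree $m=\lfloor c/h\rfloor$ and apply Theorem~\ref{thm:main}.
\end{proof}

With $n$ centers and $h\asymp n^{-1/d}$, this matches \eqref{eq:width}. One kernel of fixed finite smoothness is thus order-optimal for all Sobolev classes at once. At integer order, saturation persists wherever the centers are placed.

\begin{proposition}\label{prop:integer}
Let $s\in\N$, and let $u\in\HH^\ell\cap C^{2s}(\Omega)$ with $Au\not\equiv0$. For every set $X\subset\R^d$ of $n$ points,
\[
\dist(u,V(X))\ge c_u\,n^{-(2s-\ell)/d}.
\]
If $X\cap\Omega=\emptyset$, then $\dist(u,V(X))\ge c_u$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:integer}.
\end{proof}

The coefficients in Theorem~\ref{thm:main} may be exponentially large. The next result says exactly how much accuracy is lost by restricting them.

\begin{theorem}\label{thm:budget}
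Let $s\notin\N$ and $r\ge2s$, and define
\[
\mathcal E(X,B)=\sup_{\|u\|_r\le1}\dist(u,V_B(X)),
\qquad
\varepsilon(n,B)=\frac{n^{-(2s-\ell)/d}}{\min\{\log B,\;n^{1/d}\}^{\,r-2s}}.
\]
\begin{enumerate}[label=(\alph*)]
\item For every set $X\subset\R^d$ of $n$ points and every $B\ge2$, we have $\mathcal E(X,B)\ge c\,\varepsilon(n,B)$. The same holds with $\{v\in V(X):\sup_{\R^d}|v|\le B\}$ in place of $V_B(X)$.
\item Fix $C_0$ and a bounded Lipschitz domain $\Xi\supset\overline\Omega$. If $X\subset\Xi$ has $n\ge2$ points and is $C_0n^{-1/d}$-dense in $\Xi$, then $\mathcal E(X,B)\le C\varepsilon(n,B)$ for all $B\ge n^C$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:budget}.
\end{proof}

The gain over the saturation rate is therefore a factor $(\log B)^{r-2s}$, until the optimal rate is reached at $\log B\asymp n^{1/d}$. By the second statement in (a), the growth is not an artifact of the basis: the approximant itself has to be large somewhere in $\R^d$.

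\begin{remark}
Part (a) also confirms that the exterior centers are responsible for the gain. If $X\subset\overline\Omega$ has separation $q$, the reproducing-kernel norm of $v\in V(X)$ is at most $Cq^{-s}\|v\|_0$ \cite[Proposition~9]{wenzel}, and this norm controls $\sup_{\R^d}|v|$. Hence interior centers with $q\ge n^{-C}$ improve on the worst-case rate $n^{-(2s-\ell)/d}$ by at most a power of $\log n$.
\end{remark}

Finally, the exterior region may shrink to the boundary as the centers are refined.

\begin{theorem}\label{thm:collar}
Let $s\notin\N$, $0<\theta<\frac12$ and $r>\ell$. If $X$ is $h$-dense in the collar $\{x:0<\dist(x,\Omega)<h^\theta\}$, then for all $u\in\HH^r$,
\[
\dist(u,V(X))\le Ch^{(1-2\theta)(r-\ell)}\|u\|_r.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:collar}.
\end{proof}

Such a collar needs only $O(h^{\theta-d})$ centers, a vanishing fraction of the number needed to fill $\Omega$. Adding them makes the error decay faster than every power of $h$ for targets in $C^\infty(\overline\Omega)$.

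\section{Using exterior centers in functional optimization}

We now return to condition \eqref{eq:source}, first for minimizers of finite smoothness and then for analytic ones.

\subsection{Formal setup and parameters}

Let $\ell\ge1$, and let $\Xi\supset\overline\Omega$ be a bounded Lipschitz domain. Take distinct points $x_1,x_2,\ldots\in\Xi$ such that $X_n=\{x_1,\ldots,x_n\}$ is $C_0n^{-1/d}$-dense in $\Xi$ for every $n$. In a box, Kronecker sequences with a badly approximable generator have this property \cite{dick}. The functions $b_i=\Phi(\cdot-x_i)$ form a pre-basis of $\HH^\ell$ \cite[Proposition~4]{source}.

Write $\CM$ for the space of functions satisfying \eqref{eq:source}, which plays the role of a Cameron--Martin space in \cite{source}. Suppose that the risk is convex, has a Lipschitz gradient, and has a minimizer in $\CM$. Run $N$ steps of FGFD from $0$, with preconditioning parameters $t_k$, with $k$ directions in dimension $k$, and with learning rate a small multiple of $N^{-1/2}$. Then the averaged iterate has expected excess risk $O(N^{-1/2})$ \cite[Theorem~4]{source}.

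Put $E_n(u)=\dist(u,V(X_n))$. Since $E_n(u)^2=\sum_{i>n}\langle u,e_i\rangle^2$ and $t_1=1$, exchanging sums gives
\begin{equation}\label{eq:abel}
\sum_{i\ge1}\frac{\langle u,e_i\rangle^2}{t_i}=\|u\|_\ell^2+\sum_{n\ge1}\Big(\frac1{t_{n+1}}-\frac1{t_n}\Big)E_n(u)^2.
\end{equation}

\subsection{Case I: Sobolev minimizers}

\begin{theorem}\label{thm:cm}
Let $r>\ell$ and $t_i=i^{-2(r-\ell)/d}$. Then
\[
\HH^r\subset\CM\quad\Longleftrightarrow\quad s\notin\N\ \text{ or }\ r<2s.
\]
In the remaining case, every $u\in\CM\cap C^{2s}(\Omega)$ solves $Au=0$ in $\Omega$. With these $t_i$, no pre-basis of $\HH^\ell$ gives $\HH^{r'}\subset\CM$ for any $r'<r$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cm}.
\end{proof}

At non-integer order, a regularity theorem giving $u^\star\in\HH^r$ is therefore enough to choose the law of $K$ and obtain the rate $O(N^{-1/2})$. The kernel does not have to be matched to $r$. The resulting $K$ has finite moments of all orders below $2(r-\ell)/d$, so smoother solutions allow cheaper steps.

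\subsection{Case II: analytic minimizers}

\begin{corollary}\label{cor:analytic}
Consider a convex risk with Lipschitz gradient and a minimizer $u^\star$ that is real-analytic near $\overline\Omega$.
\begin{enumerate}[label=(\alph*)]
\item If $s\notin\N$, take $t_i=\exp(1-i^{a})$ with any $0<a<1/d$. Then FGFD has expected excess risk $O(N^{-1/2})$, and with probability at least $1-1/N$ it uses only $O((\log N)^{1/a})$ kernels.
\item If $s\in\N$ and $Au^\star\not\equiv0$, every law satisfying \eqref{eq:source} has $\mathbb E\big[K^{2(2s-\ell)/d}\big]=\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Corollary~\ref{cor:rates} gives $E_n(u^\star)\le C_{u^\star}\exp(-c_{u^\star}n^{1/d})$, so \eqref{eq:abel} is finite. The probability that one of the $N$ sampled dimensions reaches $i$ is at most $Nt_i$.

(b) As $t_i$ is non-increasing, \eqref{eq:source} implies $E_n(u^\star)^2\le C_{u^\star}t_n$. Proposition~\ref{prop:integer} then gives $t_n\ge c_{u^\star}n^{-2(2s-\ell)/d}$.
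\end{proof}

The heat equation example of \cite{source} shows the contrast. There $d=\ell=2$ and $u^\star(t,x)=e^{-t}\sin x$, which is harmonic in $(t,x)$. If $\nu$ is an integer, then $Au^\star=u^\star$, and \eqref{eq:source} forces $\mathbb E[K^{2\nu}]=\infty$. For every non-integer $\nu>1$, the law in (a) is admissible and has all moments finite.

\begin{remark}
These statements assume exact arithmetic, and we do not verify \eqref{eq:source} for the Poisson-type laws used in the experiments of \cite{source}. Let $\mathbf R_n$ be the triangular factor in the QR decomposition of $[b_1,\ldots,b_n]$, which FGFD inverts. A unit vector of $V(X_n)$ lies in $V_B(X_n)$ with $B=\sqrt n\,\|\mathbf R_n^{-1}\|$. For $s\notin\N$, Corollary~\ref{cor:rates} and Theorem~\ref{thm:budget}(a) with $r=2s+1$ therefore give $\|\mathbf R_n^{-1}\|\ge\exp(cn^{1/d})$ for large $n$.
\end{remark}

\section{Conclusion}

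Exterior centers leave the saturation order of a Mat\'ern pre-basis unchanged when $\nu+d/2$ is an integer, and make the pre-basis spectrally accurate otherwise. In the second case the convergence hypothesis of FGFD follows from ordinary regularity of the minimizer, at a cost in coefficient size given by Theorem~\ref{thm:budget}. We do not know whether the collar exponent $1/2$ in Theorem~\ref{thm:collar} is optimal, or which other kernels of finite smoothness behave in the same way.

\appendix
\section{Proofs of selected results}

For real $a$, $\Re q>0$ and $z\in\mathbb C^d$ with $\Re(z\cdot z)>0$, where $z\cdot z=\sum z_i^2$, define
\[
F_a(q)=\int_0^\infty\tau^{a-\nu-1}e^{-1/(4\tau)}e^{-\tau q}\,d\tau,\qquad\Phi_a(z)=F_a(z\cdot z).
\]
By the standard integral for $K_\nu$, we have $\Phi_0=\Phi$, and each $\Phi_a$ decays exponentially on $\R^d$. Clearly $|F_a(q)|\le F_a(\Re q)$. For $a<s$, the Fourier transform of $\Phi_a$ is a positive multiple of $(1+|\xi|^2)^{a-s}$. In particular, $A\Phi$ is a multiple of the Dirac mass.

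On $\R^d\setminus\{0\}$ we have
\begin{equation}\label{eq:rec}
\partial_i\Phi_a=-2x_i\Phi_{a+1},\qquad(1-\Delta)\Phi_a=4(s-a-1)\Phi_{a+1}.
\end{equation}
The first identity is immediate, and gives $\Delta\Phi_a=-2d\Phi_{a+1}+4|x|^2\Phi_{a+2}$. Integration by parts in $\tau$ gives $|x|^2\Phi_{a+2}=(a+1-\nu)\Phi_{a+1}+\frac14\Phi_a$, and the second identity follows.

We write $\DD(y,\rho)\subset\mathbb C^d$ for the closed polydisc with center $y$ and all radii equal to $\rho$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first lemma replaces complex centers near an exterior point by the given real ones.

\begin{lemma}\label{lem:disc}
There is $\epsilon_0=\epsilon_0(d)\in(0,\frac1{6d})$ with the following property. Let $0<\delta\le1$, $\dist(y,\Omega)\ge\delta$ and $\rho=\epsilon_0\delta$. Let $X$ be $h$-dense in $Q=y+[-\rho,\rho]^d$, and let $\mu$ be a complex measure on $\DD(y,\rho)$ with total variation $\|\mu\|$. For each integer $1\le D\le c\delta/h$ there are complex weights with $\sum_{x\in X\cap Q}|a_x|\le e^{CD}\|\mu\|$ and
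\[
\Big\|\int\Phi(\cdot-z)\,d\mu(z)-\sum_{x\in X\cap Q}a_x\Phi(\cdot-x)\Big\|_{C^\ell(\overline\Omega)}\le C\delta^{-\ell}e^{-D}\|\mu\|.
\]
\end{lemma}
\begin{proof}
We use \cite[Lemma~1]{mn}: there is an integer $\gamma_d$ such that, if $Q$ is cut into $(\gamma_d(D+1))^d$ equal cubes and each contains a point of $X$, then
\[
\sup_Q|T|\le e^{2d\gamma_d(D+1)}\max_{X\cap Q}|T|\qquad(T\in\Pi_D).
\]
The hypothesis holds when $D\le c\delta/h$. Bernstein's growth lemma in each variable gives $\sup_{\DD(y,\rho)}|T|\le3^{dD}\sup_Q|T|$. Thus $|\int T\,d\mu|\le\kappa^D\|\mu\|\max_{X\cap Q}|T|$ for some $\kappa=\kappa(d)\ge1$. By the Hahn--Banach theorem there are weights with $\sum|a_x|\le\kappa^D\|\mu\|$ and $\sum a_xT(x)=\int T\,d\mu$ for all $T\in\Pi_D$.

Let $x_0\in\overline\Omega$. If $|z-y|\le\delta/3$, then $(x_0-z)\cdot(x_0-z)$ has positive real part, so $|\Phi(x_0-z)|\le\Phi(0)$. By Cauchy's estimates, $f(z)=\partial^\alpha\Phi(x_0-z)$ is bounded by $C\delta^{-\ell}$ on $\DD(y,\delta/(6d))$ for $|\alpha|\le\ell$. Take $\epsilon_0=1/(6de\kappa)$. The Taylor polynomial $T$ of $f$ of degree $D$ at $y$ then satisfies $|f-T|\le C\delta^{-\ell}(e\kappa)^{-D}$ on $\DD(y,\rho)$. The weights integrate $T$ exactly, so their error on $f$ is at most $C\delta^{-\ell}(e\kappa)^{-D}(1+\kappa^D)\|\mu\|$.
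\end{proof}

Translate so that $U$ is centered at the origin. We may assume $m>\nu+1$, since $v=0$ works for smaller $m$. Next we approximate the constant $1$ using only functions $\Phi_k$ of large index.

\begin{lemma}\label{lem:one}
There are an integer $M$ with $m\le M\le Cm$ and real numbers $\beta_k$ with $\sum|\beta_k|\le e^{Cm}$ such that
\[
S=\sum_{k=m}^M\beta_k\frac{\Phi_k}{k!}\qquad\text{satisfies}\qquad\|1-S\|_{C^\ell(\overline\Omega)}\le Ce^{-m}.
\]
\end{lemma}
\begin{proof}
Choose a closed disc $W\subset\{\Re q>0\}$ whose interior contains $\{|x|^2:x\in\overline\Omega\}$. For small $q_0>0$ there is $\zeta\in(0,1)$ with $|1-q_0/q|\le\zeta$ on $W$. Put $\lambda=2m-\nu$. The binomial series gives
\[
1=\Big(\frac{q_0}q\Big)^{\lambda}\sum_{j\ge0}\binom{\lambda+j-1}{j}\Big(1-\frac{q_0}q\Big)^j\qquad(q\in W).
\]
The terms with $j>J$ contribute at most $2^\lambda\zeta^{J/2}(1-\sqrt\zeta)^{-\lambda}$. This is at most $e^{-m}$ when $J$ is a large fixed integer multiple of $m$. Set $M=2m+J$. Expanding the remaining terms, we get
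\begin{equation}\label{eq:powers}
\sup_{q\in W}\Big|1-\sum_{k=2m}^Ma_kq^{\nu-k}\Big|\le e^{-m},\qquad\sum|a_k|\le e^{Cm}.
\end{equation}

Now $\Gamma(k-\nu)q^{\nu-k}=\int_0^\infty\tau^{k-\nu-1}e^{-\tau q}\,d\tau$. Under the integral, use
\[
0\le1-e^{-w}\sum_{j<m}\frac{w^j}{j!}\le\frac{w^m}{m!},\qquad w=\frac1{4\tau}.
\]
For $2m\le k\le M$ we have $k-m-\nu>1$, and so on $W$
\[
\Big|q^{\nu-k}-\sum_{j<m}\frac{F_{k-j}(q)}{4^j\,j!\,\Gamma(k-\nu)}\Big|
\le\frac{\Gamma(k-m-\nu)}{\Gamma(k-\nu)}\,\frac{(\Re q)^{\nu+m-k}}{4^m\,m!}\le\frac{e^{Cm}}{m!}.
\]
Substitute this into \eqref{eq:powers}. The total error on $W$ is at most $e^{-m}+e^{Cm}/m!\le Ce^{-m}$. All indices $k-j$ lie in $[m,M]$. The bound on $\sum|\beta_k|$ follows from $(k-j)!/\Gamma(k-\nu)\le k!/\Gamma(k-\nu)\le Ck^{\nu+1}$. Cauchy's estimates in $q$ and the chain rule give the bound in $C^\ell(\overline\Omega)$.
\end{proof}

Large indices are useful because they can absorb a polynomial factor. This is the only place where $s\notin\N$ is needed. For $P(\partial)=\sum c_\gamma\partial^\gamma$, put $[P]=\sum|c_\gamma|M^{|\gamma|}$. This norm is submultiplicative.

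\begin{lemma}\label{lem:algebra}
For $|\alpha|\le k\le M$ we have $x^\alpha\Phi_k=P_{\alpha,k}(\partial)\Phi$ on $\R^d\setminus\{0\}$, where $P_{\alpha,k}$ has constant coefficients, order at most $2k$, and $[P_{\alpha,k}]\le e^{CM}M^k$.
\end{lemma}
\begin{proof}
We use induction on $|\alpha|$. By \eqref{eq:rec} we can take
\[
P_{0,k}(\partial)=\frac{(1-\Delta)^k}{4^k(s-1)(s-2)\cdots(s-k)}.
\]
Since $s\notin\N$, we have $|s-j|\ge cj$ for all $j\ge1$. Hence $[P_{0,k}]\le C^kM^{2k}/k!\le e^{CM}M^k$, using $M^k/k!\le e^M$. If $1_i$ denotes the $i$-th unit multi-index, \eqref{eq:rec} also gives
\[
x^{\alpha+1_i}\Phi_{k+1}=\tfrac12\big(\alpha_i\,x^{\alpha-1_i}\Phi_k-\partial_i(x^\alpha\Phi_k)\big).
\]
This step raises the order by at most one and multiplies the bound by at most $(\alpha_i+M)/2\le M$.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}, let $p\in\Pi_m$. Expanding $p$ in the Legendre polynomials of a cube inside $\Omega$ shows that its monomial coefficients have absolute sum at most $e^{Cm}\|p\|_0$. Lemma~\ref{lem:one} gives $\|p-pS\|_\ell\le Ce^{-m}\|p\|_\ell$. By Lemma~\ref{lem:algebra} and $M^k/k!\le e^M$, we have $pS=P(\partial)\Phi$ on $\overline\Omega$, where $P$ has order at most $2M$ and $[P]\le e^{Cm}\|p\|_0$.

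Fix $\delta\le\min\{1,\dist(0,\Omega)\}$ so that $\rho=\epsilon_0\delta$ satisfies $[-\rho,\rho]^d\subset U$. Cauchy's formula writes $\partial^\gamma\Phi$ on $\overline\Omega$ as the integral of $\Phi(\cdot-z)$ against a measure on $\DD(0,\rho)$. For $|\gamma|\le2M$, its total variation is $\gamma!\,\rho^{-|\gamma|}\le(2M/\rho)^{|\gamma|}$. Hence
\[
pS=\int\Phi(\cdot-z)\,d\mu(z),\qquad\|\mu\|\le(2/\rho)^{2M}[P]\le e^{C_1m}\|p\|_0.
\]
Apply Lemma~\ref{lem:disc} with $D=\lceil(C_1+1)m\rceil$, which is allowed when $m\le c/h$. The real parts of the weights define $v$. \qed

\subsection{Proof of Proposition~\ref{prop:integer}}\label{app:integer}

We use the standard device of testing against bumps in cells that contain no center. The first part of the argument holds for every $s$.

Let $Q\subset\Omega$ be a closed cube, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $Q$. Fix $0\le\phi\in C_c^\infty((0,1)^d)$ with integral $1$. Cut $Q$ into $L^d$ cells $z+[0,\eta]^d$, and put $\phi_z=\phi((\cdot-z)/\eta)$. Let $\psi$ be any combination of the $\phi_z$ with coefficients in $\{0,\pm1\}$. Then $\|\psi\|_{\HH^\sigma(\R^d)}\le CL^\sigma$ for integers $\sigma\ge0$, and by interpolation for all $\sigma\ge0$. Therefore, for $w\in\HH^\ell$,
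\begin{equation}\label{eq:test}
\Big|\int\chi w\,A\psi\Big|\le C\|\chi w\|_{\HH^\ell(\R^d)}\|\psi\|_{\HH^{2s-\ell}(\R^d)}\le CL^{2s-\ell}\|w\|_\ell.
\end{equation}
Call a cell \emph{empty} if its interior misses $X$. If $\psi$ uses only empty cells, it vanishes on $X$. Since $A\Phi$ is a multiple of the Dirac mass, we then have
\begin{equation}\label{eq:kill}
\int_{\R^d}v\,A\psi=0\qquad(v\in V(X)).
\end{equation}

Now let $s\in\N$. Replacing $u$ by $-u$ if necessary, choose $Q$ on which $Au\ge c_u$. Take $L=\lceil(2n)^{1/d}\rceil$, or $L=1$ if $X\cap\Omega=\emptyset$. At least half of the cells are empty; let $\psi$ be the sum of their bumps. As $A$ is a differential operator, $A\psi$ is supported in $Q$. Thus $\int\chi(u-v)A\psi=\int\psi\,Au\ge c_u$ for all $v\in V(X)$, and \eqref{eq:test} gives both claims. \qed

\subsection{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

\paragraph{Part (a)} If $\log B\ge n^{1/d}$, the claim follows from \eqref{eq:width}. So assume $\log B<n^{1/d}$.

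Translate so that $0\in\Omega$. Choose $\delta\in(0,1)$ and $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\{|x|\le\delta\}$. Let $Q=[0,\rho]^d$ with $\rho=\delta/(3de)$. For a large constant $C_1$, put
\[
m=\lceil C_1\log B\rceil,\qquad\omega=4\pi m/\rho,\qquad u(x)=\omega^{-r}\sin(\omega x_1),\qquad\Lambda=(1+\omega^2)^s\omega^{-r}.
\]
Then $\|u\|_r\le C$ and $Au=\Lambda\sin(\omega x_1)$. After normalizing $u$, both versions of (a) reduce to bounding $\|u-v\|_\ell$ from below for $v\in V(X)$ with $\sup_{\R^d}|v|\le CB$. Write $w=u-v$.

Away from the origin, the convolution kernel of $A$ is a constant multiple $\kappa_s\Phi_{2s}$ of $\Phi_{2s}$. Indeed, for an integer $j>s$ it is a multiple of $(1-\Delta)^j\Phi_{2s-j}$, and \eqref{eq:rec} applies. So, if $\psi$ uses only empty cells, \eqref{eq:kill} gives
\begin{equation}\label{eq:split}
\int\chi w\,A\psi=\int\big(\Lambda\sin(\omega x_1)-g\big)\psi,
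\qquad g(z)=\kappa_s\int\Phi_{2s}(z-y)(1-\chi(y))w(y)\,dy.
\end{equation}
For complex $|z|\le\delta/3$ and real $|y|\ge\delta$, the real part of $(z-y)\cdot(z-y)$ is at least $|y|^2/3$. Hence $g$ is holomorphic and bounded by $CB$ on $\DD(0,e\rho)$. Its Taylor polynomial $T\in\Pi_m$ at $0$ is real and satisfies
\[
\sup_Q|g-T|\le CBe^{-m}\le\Lambda/4,
\]
provided $C_1$ is large, because $\Lambda\ge cm^{2s-r}$.

Let $L$ be the smallest multiple of $24m$ with $L^d\ge12n$. Then $L\le Cn^{1/d}$. The function $z\mapsto\int T\phi_z$ is a polynomial of degree at most $m$. Each row of cells in the $x_1$ direction covers $2m$ periods of $\sin(\omega x_1)$, so in at least $m$ of these periods the polynomial does not change sign. In every period, $\sin(\omega x_1)\ge\frac12$ on a third of the cells and $\sin(\omega x_1)\le-\frac12$ on another third. It follows that at least $L^d/6$ cells satisfy
\[
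\Big|\int\big(\Lambda\sin(\omega x_1)-T\big)\phi_z\Big|\ge\frac{\Lambda\eta^d}2,
\qquad\text{and hence}\qquad
\Big|\int\big(\Lambda\sin(\omega x_1)-g\big)\phi_z\Big|\ge\frac{\Lambda\eta^d}4.
\]
At least $L^d/12$ of these cells are empty. Form $\psi$ from their bumps, with signs chosen to make the last integrals positive. Then \eqref{eq:split} is at least $\Lambda\rho^d/48$, and \eqref{eq:test} yields
\[
\|u-v\|_\ell\ge c\Lambda L^{\ell-2s}\ge c\,(\log B)^{2s-r}\,n^{-(2s-\ell)/d}.
\]

\paragraph{Part (b)} We split the target into a polynomial, handled by Theorem~\ref{thm:main}, and a small potential, handled by Schaback's doubling argument \cite{schaback}. We recall that argument in order to track the coefficients. It holds for every $s$.

\begin{lemma}\label{lem:double}
Let $X\subset\Xi$ have $n$ points and be $h$-dense in $\Xi$, with $h$ small. For $f\in L^2(\R^d)$ vanishing outside $\Xi$, there is $v\in V_{B'}(X)$ with
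\[
\|\Phi*f-v\|_\ell\le Ch^{2s-\ell}\|f\|_{L^2},\qquad B'=Cnh^{-s}\|f\|_{L^2}.
\]
\end{lemma}
\begin{proof}
Give $\HH^s(\R^d)$ the equivalent inner product $\langle\cdot,\cdot\rangle_*$ whose reproducing kernel is $\Phi(x-y)$. Let $Y$ be a maximal $h$-separated subset of $X$; it is $2h$-dense in $\Xi$. Let $v$ be the orthogonal projection of $\Phi*f$ onto $V(Y)$. Then $w=\Phi*f-v$ vanishes on $Y$.

The sampling inequality for functions with such zeros states that $\|w\|_{\HH^j(\Xi)}\le Ch^{s-j}\|w\|_*$ for $0\le j\le s$. The case $j=0$ is contained in \cite[Theorem~4.1]{alt}, and the others follow by interpolation. Thus
\[
\|w\|_*^2=\langle\Phi*f,w\rangle_*=\int_\Xi fw\le Ch^s\|f\|_{L^2}\|w\|_*,
\]
and the case $j=\ell$ gives the error bound.

The coefficient of $v$ at $y\in Y$ equals $\langle v,\psi_y\rangle_*$, where $\psi_y$ is a bump of radius $h/2$ with $\psi_y(y)=1$. We conclude from $\|\psi_y\|_*\le Ch^{-s}$ and $\|v\|_*\le\|\Phi*f\|_*\le C\|f\|_{L^2}$.
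\end{proof}

We claim that, for a fixed degree $m_0$, every $w\in\HH^{2s}$ can be written on $\Omega$ as
\begin{equation}\label{eq:decomp}
w=p_0+\Phi*f,\qquad p_0\in\Pi_{m_0},\quad f=0\text{ outside }\Xi,\quad\|p_0\|_{2s}+\|f\|_{L^2}\le C\|w\|_{2s}.
\end{equation}
Extend $w$ to $\R^d$ and write the extension as $\Phi*g$, with $\|g\|_{L^2}\le C\|w\|_{2s}$. All derivatives of $\Phi$ are square-integrable away from the origin. So $w'=\Phi*(g\mathbf 1_{\R^d\setminus\Xi})$ satisfies $\|w'\|_{2s+1}\le C\|w\|_{2s}$. By \eqref{eq:jackson}, for a large fixed $m_0$, some element of $\Pi_{m_0}$ is within $\frac12\|w\|_{2s}$ of $w'$ in $\HH^{2s}$. This proves \eqref{eq:decomp} up to a remainder of norm at most $\frac12\|w\|_{2s}$. Repeating the construction on the remainder and summing the geometric series proves the claim.

Let $\|u\|_r\le1$. We may assume $n$ is large, as $v=0$ works otherwise. Put $h=C_0n^{-1/d}$ and $m=\lfloor c_1\min\{\log B,n^{1/d}\}\rfloor$, with $c_1$ small. Applying \eqref{eq:decomp} to $u-p_m$, with $p_m$ from \eqref{eq:jackson}, gives
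\[
u=p+\Phi*f,\qquad p\in\Pi_m,\quad\|p\|_\ell\le C,\quad\|f\|_{L^2}\le Cm^{2s-r}.
\]
Approximate $p$ by Theorem~\ref{thm:main}, using a fixed cube $U\subset\Xi\setminus\overline\Omega$, and approximate $\Phi*f$ by Lemma~\ref{lem:double}. For small $c_1$, the coefficients have absolute sum at most $CB^{1/2}+Cnh^{-s}$. The error is at most $Ce^{-m}+Ch^{2s-\ell}m^{2s-r}$. If $B$ is at least a sufficiently high power of $n$, the first quantity is at most $B$, and $e^{-m}\le n^{-(r-\ell)/d}\le\varepsilon(n,B)$. \qed

\subsection{Proof of Theorem~\ref{thm:collar}}\label{app:collar}

We move the centers of Theorem~\ref{thm:main} into the collar by a quantitative version of Runge's pole-shifting argument.

Write $x=(x',x_d)$, and translate so that $0\in\partial\Omega$ and $\Omega\subset\{x_d\le0\}$. Fix a cube $U\subset\{|y'|\le\frac14,\ 1\le y_d\le2\}$. Put $\delta=h^\theta/4$ and $m=\lfloor c_1\delta^2/h\rfloor$, with $c_1$ chosen below. We may assume that $\|u\|_r\le1$ and that $h$ is small. As $\theta<\frac12$, we then have $\delta^{-4\ell-1}\le e^m$.

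Apply \eqref{eq:jackson} and Theorem~\ref{thm:main} with an auxiliary fine grid in $U$. They show that $u$ is within $Cm^{\ell-r}$ of a combination of kernels centered in $U$, whose coefficients have absolute sum at most $e^{C_1m}$. It therefore suffices to prove
\begin{equation}\label{eq:move}
\dist(\Phi(\cdot-y),V(X))\le Ce^{-(C_1+1)m}\qquad(y\in U).
\end{equation}

Consider the complex curve $\gamma(z)=(z^2y',zy_d)$, which passes through $y$ at $z=1$. Let $\Re z>0$, $|\Im z|\le1$ and $x\in\overline\Omega$. Put
\[
\zeta=zy_d-x_d,\qquad\xi=z^2y'-x',\qquad q=(x-\gamma(z))\cdot(x-\gamma(z))=\zeta^2+\xi\cdot\xi.
\]
Then $\Re\zeta\ge\Re z$ and $|\Im\xi|\le\frac12\Re z$. For $t\ge0$, let $b$ be a square root of $\xi\cdot\xi+t$. We have $2(\Im b)^2=|b^2|-\Re(b^2)\le2|\Im\xi|^2$, and so
\begin{equation}\label{eq:slit}
|q+t|=|\zeta+ib|\,|\zeta-ib|\ge\tfrac14(\Re z)^2\qquad(t\ge0).
\end{equation}
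Thus $q$ avoids $(-\infty,0]$. The function $F_0(q)=2^{\nu+1}q^{\nu/2}K_\nu(\sqrt q)$ is holomorphic off this half-line and bounded on bounded sets. Hence $\Phi(x-\gamma(z))=F_0(q)$ is holomorphic in $z$.

Substitute $z(w)=\delta(1+w)/(1-w)$, and put
\[
w_1=\frac{1-\delta}{1+\delta},\qquad w_2=\frac{2-\delta}{2+\delta},\qquad G(w)=\Phi\big(\cdot-\gamma(z(w))\big).
\]
Then $G(w_1)=\Phi(\cdot-y)$ and $w_1/w_2\le e^{-\delta}$. The disc $|w|\le w_2$ is mapped onto the disc with diameter $[\delta^2/2,2]$. On it, \eqref{eq:slit} and Cauchy's estimates for $F_0$ give $\|G(w)\|_{C^\ell(\overline\Omega)}\le C\delta^{-4\ell}$. Let $G_J$ be the Taylor polynomial of $G$ at $0$ of degree $J=\lceil(C_1+2)m/\delta\rceil$. Then
\[
\|G(w_1)-G_J(w_1)\|_{C^\ell(\overline\Omega)}\le C\delta^{-4\ell-1}e^{-\delta J}\le Ce^{-(C_1+1)m}.
\]

Express the coefficients of $G_J$ as Cauchy integrals over $|w|=\epsilon_0/6$. On this circle $|z(w)-\delta|\le\epsilon_0\delta/2$, so $\gamma(z(w))\in\DD(\gamma(\delta),\epsilon_0\delta)$. Thus $G_J(w_1)=\int\Phi(\cdot-z)\,d\mu(z)$ for a measure on that polydisc with $\|\mu\|\le e^{CJ}$.

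The real point $\gamma(\delta)$ is at distance between $\delta$ and $3\delta$ from $\Omega$. So the cube of Lemma~\ref{lem:disc} around it lies in the collar. Apply that lemma with $D=\lceil C_2m/\delta\rceil$. For a large $C_2$, independent of $c_1$, its error $C\delta^{-\ell}e^{-D}e^{CJ}$ is at most $Ce^{-(C_1+1)m}$. Its hypothesis $D\le c\delta/h$ holds once $c_1$ is small. Taking real parts of the weights proves \eqref{eq:move}. \qed

\subsection{Proof of Theorem~\ref{thm:cm}}\label{app:cm}

Put $\beta=2(r-\ell)/d$. By \eqref{eq:abel}, $u\in\CM$ if and only if
\begin{equation}\label{eq:series}
\sum_{n\ge1}n^{\beta-1}E_n(u)^2<\infty.
\end{equation}

Let $s\notin\N$ and $u\in\HH^r$. For large $n$ and $m=\lfloor cn^{1/d}\rfloor$, Theorem~\ref{thm:main} gives $E_n(u)\le\|u-p_m\|_\ell+Ce^{-m}\|u\|_r$. The weights $n^{\beta-1}$ belonging to a given $m$ add up to $O(m^{2(r-\ell)-1})$. So \eqref{eq:series} follows from \eqref{eq:jackson}.

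Let $s\in\N$ and $r<2s$. Each $w\in\HH^{2s}$ has a bounded extension with compact support in $\Xi$. Since $A$ is local, this extension equals $\Phi*f$ with $f$ supported in $\Xi$. Lemma~\ref{lem:double} gives $E_n(w)\le Cn^{-(2s-\ell)/d}\|w\|_{2s}$. Hence
\[
E_n(u)\le C\,\mathcal K\big(n^{-(2s-\ell)/d}\big),\qquad\mathcal K(\tau)=\inf_{w\in\HH^{2s}}\big(\|u-w\|_\ell+\tau\|w\|_{2s}\big).
\]
With $\vartheta=(r-\ell)/(2s-\ell)$, the series \eqref{eq:series} is at most $C\int_0^\infty\tau^{-2\vartheta-1}\mathcal K(\tau)^2\,d\tau$. This is finite for $u\in\HH^r$, because $\HH^r$ is the real interpolation space $(\HH^\ell,\HH^{2s})_{\vartheta,2}$.

Let $s\in\N$ and $r\ge2s$. By Proposition~\ref{prop:integer}, the series diverges for every $u\in\HH^\ell\cap C^{2s}(\Omega)$ with $Au\not\equiv0$. In particular, the constant $1$ belongs to $\HH^r$ but not to $\CM$.

Finally, suppose that some pre-basis gives $\HH^{r'}\subset\CM$ with $r'<r$. We may assume $r'>\ell$. By the closed graph theorem, the sum in \eqref{eq:source} is at most $C\|u\|_{r'}^2$ for all $u\in\HH^{r'}$. The span of the first $n$ elements then approximates the unit ball of $\HH^{r'}$ to within $C\sqrt{t_n}=Cn^{-(r-\ell)/d}$. This contradicts \eqref{eq:width} for the exponent $r'$. \qed

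\end{document}
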